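\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\sT}{\mathsf T}
\newcommand{\VMT}{\mathrm{VMT}}
\newcommand{\Law}{\mathrm{Law}}

\title{Dual Attainment in Multi-Asset Martingale Optimal Transport\\ with a Continuum of Maturities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that multi-asset martingale optimal transport has a dual optimizer when the law of each asset is prescribed at every maturity in a compact interval. The option surfaces are assumed nondegenerate: densities are positive and continuous, and calendar spread rates are positive and continuous apart from finitely many dates. The payoff may be any nonnegative Borel path functional that has a finite upper price and is the limit in probability of its discretely sampled versions. The optimizer consists of a trading rule and, for each asset, a long position in butterflies and calendar spreads. Its price equals the model-free bound. On every finite grid of maturities it yields a pathwise superhedge of the sampled payoff, outside a null set of prices. As the grid is refined, these hedges replicate the payoff in probability under every extremal model. The usual class of static positions, which are measures in maturity, can fail to contain an optimizer. As an application, maturities with spacing $\delta$ determine the full-surface bound of every $[0,1]$-valued payoff on those dates up to $O(\delta(1+\log d))$ for $d$ Black--Scholes surfaces with uniformly controlled parameters. If log-densities and log-spread rates are uniformly Lipschitz in maturity, the error is $O(\delta)$, and this order is optimal in that class.
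\end{abstract}

\section{Introduction}\label{sec:intro}

Martingale optimal transport (MOT) describes the range of prices that an exotic derivative can have in models calibrated to vanilla options \cite{BHP,GHT}. Its dual problem asks for the cheapest combination of vanilla options and dynamic trading that dominates the derivative. \emph{Dual attainment} is the statement that a cheapest combination exists. It turns a price bound into a hedge, and that one hedge constrains all extremal models at once.

Che, Lim and Sun \cite{CLS} proved dual attainment for any finite number of assets and maturities, under irreducibility. Their motivating contract is a worst-of autocallable, and they obtain its marginals from a smooth implied volatility surface for each index. Only the slices at the observation dates enter their problem. The other slices are constraints too. With several assets they matter even for European payoffs, because assets whose variances accumulate at different times cannot be perfectly correlated (compare \cite{EGLO}). This raises the question of whether an optimal hedge still exists when the whole surface is imposed.

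The finite-date theorem does not answer this question. Its compactness estimate controls a convex potential through the gap between consecutive marginals, and that gap closes as the dates become dense. It is also unclear what the limiting hedge should be. The natural candidate, an integral of European payoffs against a measure on maturities, is too restrictive even for Gaussian marginals and a quadratic payoff. This paper identifies a class of hedges in which the dual problem is attained.

\paragraph{Contributions.} The main result, Theorem~\ref{thm:main}, gives duality and dual attainment with a continuum of maturities and any number of assets. It assumes regular surfaces (Definition~\ref{def:regular}) and a nonnegative payoff of finite price that can be recovered by sampling (Definition~\ref{def:observable}). The payoff need not be semicontinuous. To our knowledge, no general attainment theorem for a continuum of marginals was available even for one asset. Proposition~\ref{prop:classical} shows that the usual dual class has to be enlarged. Theorem~\ref{thm:rate} uses the optimizer to bound the error made by keeping finitely many maturities, uniformly over bounded payoffs on those dates.

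\paragraph{Organization.} Sections~\ref{sec:lit} and~\ref{sec:appl} discuss earlier work and applications. Section~\ref{sec:form} formulates the primal and dual problems. Section~\ref{sec:main} states the main theorem and the three results behind it. Section~\ref{sec:finite} treats approximation by finitely many maturities. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs.

\subsection{Related Literature}\label{sec:lit}

For one asset, attainment in a relaxed dual class is due to Beiglb\"ock, Nutz and Touzi \cite{BNT} for two dates and to Nutz, Stebegg and Tan \cite{NST} for finitely many. Regular optimizers are studied in \cite{BLO}, and the two-marginal Skorokhod embedding problem in \cite{BNS}. For several assets, Lim \cite{Lim} treats two dates, \cite{CLS} treats finitely many, and \cite{CDLS} adds finitely many traded exotics. Sester \cite{Ses} studies when intermediate marginals improve a bound.

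For a continuum of marginals, Guo, Tan and Touzi \cite{GTT} and K\"allblad, Tan and Touzi \cite{KTT} prove duality for classes of upper semicontinuous payoffs, by passing to the limit from finitely many marginals. Dual optimizers have been constructed for particular single-asset payoffs, under further conditions on the marginals. These are payoffs of Spence--Mirrlees type \cite{HTT} and increasing functions of the maximum \cite{KTT}.

Our proof draws on several existing ideas. Subtracting a convex function from the dual potentials is central to \cite{BNT,NST,CLS}, and our calendar spread position is the continuous-maturity form of that function. Dominated martingale measures are completed to transports in \cite{BNT,NST} in order to describe polar sets. Classical transport is rewritten as a packing problem in the algorithmic literature \cite{BJKS,Aug}, and the resulting duality resembles the one between plans and the modulus of a family of curves \cite{ADS}. We combine these ideas with theorems of Yosida and Hewitt \cite{YH} and of Kellerer \cite{Kel}. No finite-date attainment theorem is used.

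\subsection{Applications in Quantitative Finance}\label{sec:appl}

Local and stochastic-local volatility models are calibrated to entire surfaces \cite{Dup}. The problem studied here bounds the disagreement among all models with that calibration. Its dual optimizer shows which strikes and maturities are responsible for the bound. It is also a supergradient of the bound as a function of the surfaces, and so serves as a model-free vega. Theorem~\ref{thm:rate} gives a number of maturities that suffices for a finite-date formulation, such as that of \cite{CLS}, to capture the information in the surfaces to a given accuracy.

\section{Problem Formulation}\label{sec:form}

\subsection{Market Setting and Marginal Information}

There are $d$ assets, indexed by $i\in[d]:=\{1,\dots,d\}$. The forward-normalized price of asset $i$ takes values in an open interval $I_i\subset\R$, and $I:=I_1\times\dots\times I_d$. The maturities fill a compact interval, which we relabel as $[0,1]$. Thus time $0$ is the first maturity, which is later than the valuation date.

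Vanilla prices determine the law $\mu_{t,i}$ of asset $i$ at each $t\in[0,1]$ \cite{BL}. It is a probability measure on $I_i$ with a finite mean that does not depend on $t$. We write $\mu_{t,i}(f):=\int f\,d\mu_{t,i}$ and $C_i(t,K):=\int(x-K)^+\mu_{t,i}(dx)$.

\begin{definition}[Regular surfaces]\label{def:regular}
The family $\mu=(\mu_{t,i})$ is \emph{regular} if
\[
\mu_{t,i}(dx)=p_i(t,x)\,dx,\qquad C_i(t,K)-C_i(s,K)=\int_s^t\theta_i(u,K)\,du\quad(s<t,\ K\in I_i),
\]
where $p_i$ is positive and continuous on $[0,1]\times I_i$, and $\theta_i$ is positive and piecewise continuous in the following sense. There is a finite set $S_\mu\subset[0,1]$ containing $0$ and $1$ such that, for consecutive points $u<u'$ of $S_\mu$, the function $\theta_i$ agrees on $(u,u')\times I_i$ with a positive continuous function on $[u,u']\times I_i$. At dates of $S_\mu$ we define $\theta_i$ by a one-sided limit.
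\end{definition}

The ratio $2\theta_i/p_i$ is Dupire's local variance in absolute units. Positivity of $\theta_i$ is an infinitesimal version of irreducibility. Black--Scholes and Bachelier surfaces with positive piecewise constant volatility are regular.

\subsection{Vectorial Martingale Transport with Full Surfaces}

Let $\Omega$ be the space of c\`adl\`ag paths from $[0,1]$ to $\R^d$, with canonical process $X_t=(X_{t,1},\dots,X_{t,d})$. Let $\VMT(\mu)$ be the set of laws on $\Omega$ under which $X$ is a martingale in its natural filtration and $X_{t,i}\sim\mu_{t,i}$ for all $t$ and $i$. This set is nonempty (take $R=0$ in Lemma~\ref{lem:completion}). For a Borel payoff $c$ the primal problem is
\begin{equation}\label{eq:primal}
P(c):=\sup_{\pi\in\VMT(\mu)}\E_\pi[c(X)].
\end{equation}

A \emph{history} is a finite list
\[
w=(x_0,s_1,x_1,\dots,s_n,x_n),\qquad n\ge0,\quad 0=s_0<s_1<\dots<s_n<1,\quad x_k\in I.
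\]
Its step path $\omega_w\in\Omega$ equals $x_k$ on $[s_k,s_{k+1})$ for $k<n$, and equals $x_n$ on $[s_n,1]$.

A \emph{grid} is a set $S=\{0=t_0<\dots<t_m=1\}$, with mesh $|S|$. It is \emph{tagged} by choosing $s_k\in(t_{k-1},t_k)$ for $k\in[m]$, and we then put $s_0:=0$ and $s_{m+1}:=1$. The sampled history and the sampled path are
\[
w^S:=(X_{t_0},s_1,X_{t_1},\dots,s_m,X_{t_m}),\qquad X^S:=\omega_{w^S}.
\]
Note that $X^S_t=X_t$ for $t\in S$.

\begin{definition}[Observable payoffs]\label{def:observable}
A Borel function $c:\Omega\to\R$ is \emph{observable} if there is a finite set $S_c\subset[0,1]$ such that $c(X^{S_n})\to c(X)$ in $\pi$-probability, for every $\pi\in\VMT(\mu)$ and every sequence of tagged grids $S_n\supset S_c$ with $|S_n|\to0$.
\end{definition}

Every Borel function of the prices at finitely many dates is observable. More generally, the payoff may depend in a Borel way on finitely many such prices and on finitely many indicators $\one\{X_t\in O\text{ for some }t\}$ with $O$ open. By right-continuity, the sampled versions of these quantities are eventually exact. The payoff may in addition depend continuously on finitely many quantities of the forms
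\[
\sup_t g(X_t),\qquad \int_0^1g(t,X_t)\,dt,\qquad [X_{\cdot,i},X_{\cdot,j}]_1,
\]
with $g$ continuous, because their sampled versions converge in probability. For the covariation we use the pathwise version of \cite{Kar}, which on step paths is the sum of the products of the jumps.

\subsection{Dual Problem and Financial Interpretation}

A \emph{static portfolio} is a pair $(\alpha,\gamma)$ of families of nonnegative Borel kernels. For $x\in I_i$, $\alpha_i(x,dt)$ is a finite measure on $[0,1]$. For $t\in[0,1]$, $\gamma_i(t,dK)$ is a locally finite measure on $I_i$. The first kernel is a holding of infinitesimal butterflies, whose unit price is $p_i$. The second is a holding of infinitesimal calendar spreads, whose unit price is $\theta_i$. The price of the portfolio is
\begin{equation}\label{eq:price}
\mu(\alpha,\gamma):=\sum_{i=1}^d\int_{I_i}\int_{[0,1]}p_i(t,x)\,\alpha_i(x,dt)\,dx+\int_0^1\Gamma(t)\,dt,
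\qquad \Gamma(t):=\sum_{i=1}^d\int_{I_i}\theta_i(t,K)\,\gamma_i(t,dK).
\end{equation}

When a price moves from $x$ to $y$, a calendar spread with strike $K$, hedged in the underlying, pays
\[
\ell(x,y;K):=(y-K)^+-(x-K)^+-\one_{\{x>K\}}(y-x)\ge0.
\]
This is convex in $y$, and it vanishes unless $K$ lies between $x$ and $y$. For $x,y\in I$ put
\[
A(x;s,s'):=\sum_i\alpha_i(x_i,[s,s']),\qquad G_s(x,y):=\sum_i\int\ell(x_i,y_i;K)\,\gamma_i(s,dK).
\]
The portfolio pays $A$ while the prices rest, and it pays $G$ when they move.

A \emph{trading rule} is a universally measurable map $h(w,s)\in\R^d$, defined for histories $w=(\dots,s_n,x_n)$ and times $s\in(s_n,1)$. The running account $Y$ and the terminal payoff $H$ of $(\alpha,\gamma,h)$ are defined by $Y(x_0):=0$ and
\begin{align}
Y(w,s,y)&:=Y(w)+A(x_n;s_n,s)+G_s(x_n,y)+h(w,s)\cdot(y-x_n),\label{eq:account}\\
H(w)&:=Y(w)+A(x_n;s_n,1).\nonumber
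\end{align}

\begin{definition}[Surface hedges]\label{def:hedge}
The triple $(\alpha,\gamma,h)$ is a \emph{surface hedge} of $c\ge0$ if there are Lebesgue-null Borel sets $\cN_0\subset[0,1]$ and $\cN_i\subset I_i$, $i\in[d]$, such that
\begin{equation}\label{eq:ptwise}
Y(w)\ge0\quad\text{and}\quad H(w)\ge c(\omega_w)\qquad\text{for every good history }w.
\end{equation}
Here a time is \emph{good} if it is not in $\cN_0$, a point $x\in I$ is good if $x_i\notin\cN_i$ for all $i$, and a history is good if $s_1,\dots,s_n$ and $x_0,\dots,x_n$ are good.
\end{definition}

The dual problem is to minimize \eqref{eq:price} over the surface hedges of $c$.

A surface hedge gives an ordinary semi-static portfolio on every tagged grid. Let $\chi_{k,i}$ be a convex function with second derivative $\gamma_i(s_k,\cdot)$, and put $\chi_{0,i}=\chi_{m+1,i}=0$. Then $\int\ell(x,y;K)\gamma_i(s_k,dK)=\chi_{k,i}(y)-\chi_{k,i}(x)-\chi_{k,i}'(x-)(y-x)$. Hence
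\begin{equation}\label{eq:lumped}
\begin{gathered}
H^S:=H(w^S)=\sum_{k=0}^m\sum_{i=1}^d\phi_{k,i}(X_{t_k,i})+\sum_{k=0}^{m-1}h_k(X_{t_0},\dots,X_{t_k})\cdot(X_{t_{k+1}}-X_{t_k}),\\
\phi_{k,i}:=\alpha_i(\cdot,[s_k,s_{k+1}])+\chi_{k,i}-\chi_{k+1,i},
\end{gathered}
\end{equation}
for suitable functions $h_k$. This is the form of hedge used in \cite{CLS}. As there, the individual $\phi_{k,i}$ are not required to be integrable. The same triple $(\alpha,\gamma,h)$ serves all grids, and no stochastic integration is involved.

\section{Main Theoretical Results}\label{sec:main}

\subsection{The Obstruction to Dual Attainment}

For a continuum of maturities, the usual static position \cite{KTT} has the form
\begin{equation}\label{eq:classical}
\Phi(X)=\sum_i\int\lambda_i(t,X_{t,i})\,\bar\lambda(dt),\qquad\sum_i\int\mu_{t,i}(|\lambda_i(t,\cdot)|)\,\bar\lambda(dt)<\infty,
\end{equation}
where the $\lambda_i$ are Borel and $\bar\lambda$ is a finite measure on $[0,1]$. Its price is its expectation under any $\pi\in\VMT(\mu)$. Call $Q$ a \emph{test law} if it is the law of a continuous square-integrable martingale whose marginals are bounded by a constant multiple of the $\mu_{t,i}$. If $\Phi$ is the static part of a superhedge whose trading gains are supermartingales, then
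\begin{equation}\label{eq:test}
\E_Q[c]\le\E_Q[\Phi]\qquad\text{for every test law }Q.
\end{equation}

\begin{proposition}\label{prop:classical}
Let $\sigma:[0,1]\to(0,\infty)$ be continuous and of unbounded variation. Let $d=2$ and
\[
\mu_{t,1}=N(0,1+t),\qquad\mu_{t,2}=N\Big(0,1+\int_0^t\sigma^2\Big),\qquad c=(X_{1,1}+X_{1,2})^2.
\]
Then $\mu$ is regular, and every $\Phi$ that satisfies \eqref{eq:classical} and \eqref{eq:test} costs strictly more than $P(c)$.
\end{proposition}

In this example an optimal hedge holds variance swaps with weights $1+\sigma(t)$ and $1+1/\sigma(t)$. Writing them in the form \eqref{eq:classical} would require differentiating the weights. In a static portfolio $(\alpha,\gamma)$ the weights only need to be measurable.

\subsection{Main Result: Dual Attainment for Full Surfaces}

Given a surface hedge of finite price, call the tags of a grid \emph{admissible} if each $s_k$, $k\in[m]$, is good and satisfies
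\begin{equation}\label{eq:tags}
\alpha_i(x,\{s_k\})=0\ \text{ for all $i$ and a.e.\ $x$},\qquad (t_k-t_{k-1})\,\Gamma(s_k)\le\int_{t_{k-1}}^{t_k}\Gamma(t)\,dt.
\end{equation}
Every grid has admissible tags. Indeed, the first condition excludes only countably many times, and the second holds on a set of positive measure in each cell.

\begin{theorem}\label{thm:main}
Let $\mu$ be regular, and let $c:\Omega\to[0,\infty)$ be observable with $P(c)<\infty$. Then there is a surface hedge $(\alpha,\gamma,h)$ of $c$ with the following properties.
\begin{enumerate}
\item[(i)] Its price is $\mu(\alpha,\gamma)=P(c)$, and no surface hedge of $c$ is cheaper.
\item[(ii)] For every admissibly tagged grid $S$, the portfolio \eqref{eq:lumped} satisfies $H^S\ge c(X^S)$ on every path whose values at the dates of $S$ are good.
\item[(iii)] For every $\pi\in\VMT(\mu)$ and all admissibly tagged grids $S_n\supset S_\mu\cup S_c$ with $|S_n|\to0$,
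\[
\limsup_{n\to\infty}\E_\pi\big[\,|H^{S_n}-c(X)|\wedge1\,\big]\le P(c)-\E_\pi[c(X)].
\]
In particular, $H^{S_n}\to c(X)$ in probability under every optimizer of \eqref{eq:primal}.
\end{enumerate}
\end{theorem}

The theorem also covers signed observable payoffs under the growth condition of \cite{CLS}. Suppose that $|c|\le v$, where $v$ is a finite sum of integrable single-asset European payoffs. Applying the theorem to $v+c$ and to $v-c$ gives an optimal superhedge and an optimal subhedge of $c$, after the position $v$ is accounted for.

If $c$ depends only on the dates in $S_c$, then $c(X^{S_n})=c(X)$. Fix a sequence of grids as in (iii) and put $H^\infty:=\liminf_nH^{S_n}$. Then $H^\infty\ge c$ outside one set that is null for all calibrated models, and $H^\infty=c$ almost surely under every primal optimizer. These are the counterparts of the pathwise inequality and the pathwise equality in \cite[Theorem 3.1]{CLS}.

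Finally, Definition~\ref{def:hedge} does not involve $\mu$. Let $\mu'$ be another regular family on the same intervals, for which $c$ is also observable. The proof of (i) shows that the bound under $\mu'$ is at most $\mu'(\alpha,\gamma)$, and equality holds at $\mu'=\mu$. In this sense $(\alpha,\gamma)$ is a supergradient of the bound.

\subsection{Intuitive Explanation and Martingale Trees}

We regard $p_i$ and $\theta_i$ as capacities. A scenario uses the first capacity while it rests at a price, and the second when it crosses a strike. It turns out that any collection of martingale scenarios that respects both capacities is part of a calibrated model. The marginal equalities can therefore be replaced by inequalities. These are strictly satisfied by the zero measure, so Lagrange multipliers exist. The remaining work is to represent the multipliers by kernels, and to show that they also control models whose paths are not step functions.

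The scenarios are the following objects. A \emph{tree} $\sT$ started at a history $w=(\dots,s_n,x_n)$ is a finite rooted tree in which each node $v$ has a position $x_v\in I$, a starting time $b_v$ and a weight $q_v>0$. At the root these are $x_n$, $s_n$ and $1$. Each node is of one of three kinds.
\begin{itemize}
\item A \emph{branching node} has an end time $e_v\in(b_v,1)$. Its children $u$ satisfy $b_u=e_v$, $\sum_uq_u=q_v$ and $\sum_uq_ux_u=q_vx_v$.
\item A \emph{terminal leaf} has end time $e_v=1$.
\item An \emph{abandoned leaf} has no end time. It earns nothing and uses no further capacity.
\end{itemize}
Nodes of the first two kinds are \emph{active}. The branch from the root to $v$ extends $w$ to a history $w_v$. For a branching node put
\[
\ell_{v,i}(K):=\sum_uq_u\,\ell(x_{v,i},x_{u,i};K)=\sum_uq_u(x_{u,i}-K)^+-q_v(x_{v,i}-K)^+.
\]
This function is nonnegative and continuous, and it has compact support in $I_i$. The reward of the tree and the payoff of a static portfolio on it are
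\begin{align*}
c(\sT)&:=\sum_{v\text{ terminal}}q_v\,c(\omega_{w_v}),\\
\langle\alpha,\gamma;\sT\rangle&:=\sum_{v\text{ active}}q_vA(x_v;b_v,e_v)+\sum_{v\text{ branching}}\sum_i\int\ell_{v,i}(K)\,\gamma_i(e_v,dK).
\end{align*}
Let $\cT$ be the set of trees that start at time $0$ and have an active root. There are countably many shapes, where a shape records the graph and the kinds of its nodes. The trees of a given shape form a Borel subset of a Euclidean space, so $\cT$ is a standard Borel space.

\begin{lemma}[Completion]\label{lem:completion}
Let $\mu$ be regular. Let $R$ be a finite measure on $\cT$ such that, for every $i$,
\begin{align}
\int\sum_{v\text{ active}}q_v\one_{[b_v,e_v]}(t)\,\delta_{x_{v,i}}\,dR&\le\mu_{t,i}&&(t\in[0,1]),\label{eq:cap1}\\
\int\sum_{v\text{ branching}}\one_{(s,t]}(e_v)\,\ell_{v,i}(K)\,dR&\le C_i(t,K)-C_i(s,K)&&(s<t,\ K\in I_i).\label{eq:cap2}
\end{align}
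Then there is $\pi\in\VMT(\mu)$ with $\E_\pi[c]\ge\int c(\sT)\,dR$ for every Borel $c\ge0$.
\end{lemma}

\begin{proposition}[Multipliers]\label{prop:mult}
Let $\mu$ be regular, and let $c:\Omega\to[0,\infty)$ be Borel with $P(c)<\infty$. There are a static portfolio with $\mu(\alpha,\gamma)\le P(c)$ and null sets $\cN_0,\dots,\cN_d$ such that $c(\sT)\le\langle\alpha,\gamma;\sT\rangle$ for every $\sT\in\cT$ whose positions and branching times are good.
\end{proposition}

The last ingredient compares the portfolio \eqref{eq:lumped} with the price \eqref{eq:price}. Nearby marginals are comparable on compact sets but need not be comparable in the tails, so the estimate is localized. For a grid $S$ and $x\in I_i$, let
\[
\vartheta_i^S(x):=\max_{k\in[m]}\ \sup_{s,t\in(t_{k-1},t_k)}\max\Big\{\frac{p_i(s,x)}{p_i(t,x)},\frac{\theta_i(s,x)}{\theta_i(t,x)}\Big\}.
\]
For regular $\mu$ we have $\vartheta_i^S\to1$ locally uniformly as $|S|\to0$ with $S\supset S_\mu$. Given points $l_i'<l_i<r_i<r_i'$ of $I_i$, put $J:=\prod_i[l_i,r_i]$, $J_i':=[l_i',r_i']$ and
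\[
\psi_i(y):=\frac{(y-r_i')^+}{r_i'-r_i}+\frac{(l_i'-y)^+}{l_i-l_i'}.
\]

\begin{lemma}[Local price bound]\label{lem:local}
Let $\mu$ be regular, let $(\alpha,\gamma,h)$ be a surface hedge of finite price, and let $S$ be admissibly tagged. There are measures $\varrho_i$ on $I_i$ with $\sum_i\varrho_i(I_i)\le\mu(\alpha,\gamma)$ and the following property. For all $J$ and $J_i'$ as above, all $M>0$, and every martingale $(X_t)_{t\in S}$ with $X_{t,i}\sim\mu_{t,i}$ for $t\in S$,
\begin{equation}\label{eq:local}
\E[H^S\wedge M]\le\sum_i\int_{J_i'}\vartheta_i^S\,d\varrho_i+M\Big(\PP(X_t\notin J\text{ for some }t\in S)+\sum_i\mu_{1,i}(\psi_i)\Big).
\end{equation}
For each $\epsilon>0$ one can choose $J$ and $J_i'$, depending only on $\mu$ and $\epsilon$, so that the last bracket is at most $\epsilon$.
\end{lemma}

\section{Approximation by Finitely Many Maturities}\label{sec:finite}

\subsection{Uniform Error Bounds}

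Let $c$ depend only on the prices at the dates of a grid $S$. Let $P_S(c)$ be the supremum of $\E[c]$ over martingales $(X_t)_{t\in S}$ with marginals $\mu_{t,i}$, $t\in S$. This is the finite-date problem of \cite{EGLO,CLS}, and $P_S(c)\ge P(c)$. The most that the omitted maturities can contribute is
\[
\varepsilon(S):=\sup\big\{P_S(c)-P(c):\ c\text{ is a Borel function of }(X_t)_{t\in S},\ 0\le c\le1\big\}.
\]

\begin{theorem}\label{thm:rate}
Let $\mu$ be regular.
\begin{enumerate}
\item[(a)] We have $\varepsilon(S)\to0$ as $|S|\to0$ with $S\supset S_\mu$.
\item[(b)] If $\log p_i(\cdot,x)$ and $\log\theta_i(\cdot,x)$ are $L$-Lipschitz for all $i$ and $x$, then $\varepsilon(S)\le L|S|$. For every uniform grid $S$ there are such surfaces, with $d=2$ and $L=3$, for which $\varepsilon(S)\ge|S|/2880$.
\item[(c)] Let $\mu_{t,i}$ be lognormal with mean one and log-variance $v_i(t)$. Assume that $v_i\in C^2[0,1]$, that $v_i$ and $v_i'$ take values in $[1/L,L]$, and that $|v_i''|\le L$. Then $\varepsilon(S)\le C_L|S|(1+\log d)$, where $C_L$ depends only on $L$.
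\end{enumerate}
\end{theorem}

Convergence for a fixed upper semicontinuous payoff is known from compactness arguments \cite[Proposition 3.15]{GTT}. In Theorem~\ref{thm:rate} the convergence is uniform, and the payoff may change with the grid.

\subsection{Case Study: Worst-of Autocallable Option}

The worst-of autocallable of \cite{CLS} is a Borel function of the prices at its observation dates, and it is bounded for positive prices. For regular surfaces, Theorem~\ref{thm:main} therefore gives an optimal superhedge and an optimal subhedge, for any number of underlyings and any convention at the barriers. The same holds if the knock-in event is replaced by the continuously monitored event $\{\inf_t\min_iX_{t,i}<B\}$. Up to cash, the superhedge consists of dynamic trading and long positions in butterflies and calendar spreads. The total premium of these positions is at most $\sup c-\inf c$, regardless of $d$.

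For the discretely monitored note and surfaces as in Theorem~\ref{thm:rate}(c), it suffices to add $O(\epsilon^{-1}(1+\log d))$ equally spaced maturities to the observation dates. Both full-surface bounds are then obtained within $\epsilon(\sup c-\inf c)$.

\section{Conclusion and Future Work}\label{sec:concl}

For regular surfaces and observable payoffs, dual attainment survives the passage from finitely many maturities to a continuum. Butterflies and calendar spreads have to be treated as separate nonnegative holdings, because their combination need not be a measure in maturity.

\paragraph{Future work.} Our assumptions exclude surfaces with vanishing calendar spreads or moving supports. They also exclude maturities that extend down to the valuation date, where the marginals become Dirac masses. In addition, we prove convergence of the grid payoffs $H^{S_n}$ only under extremal models. We do not know whether the optimizer can be chosen so that they converge under every calibrated model.

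\section{Proofs of Main Results}\label{sec:proofs}

We use three classical theorems.
\begin{itemize}
\item \emph{Strassen} \cite{Str}. Let $\nu$ and $\nu'$ be finite measures on $\R$ with the same mass and the same finite first moment. If $\int(x-K)^+d\nu\le\int(x-K)^+d\nu'$ for all $K$, then some mean-preserving Markov kernel maps $\nu$ to $\nu'$.
\item \emph{Yosida--Hewitt} \cite{YH}. Let $(B,\mathfrak m)$ be a probability space. A positive linear functional on $L^\infty(\mathfrak m)$ is the sum of two positive functionals. The first has an integrable density. The second vanishes on $\one_{B_k}$ for some increasing sets $B_k$ with $\mathfrak m(B_k)\to1$.
\item \emph{Kellerer} \cite{Kel}; see also \cite{BGMS,BG}. Let $\mathfrak m$ be a Borel probability on a Polish space $B$, and let $D\subset B^n$ be analytic. Either there is an $\mathfrak m$-null Borel set that contains at least one coordinate of every point of $D$, or there is a nonzero measure concentrated on $D$ whose $n$ marginals are at most $\mathfrak m$.
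\end{itemize}
Standard facts about upper semianalytic functions, and the Jankov--von Neumann selection theorem, can be found in \cite[Chapter 7]{BS}.

\begin{proof}[Proof of Lemma~\ref{lem:completion}]
By \eqref{eq:cap1} at $t=0$, we have $R(\cT)\le1$. Choose a tree according to $R$ and walk down it, moving at time $e_v$ from a branching node $v$ to its child $u$ with probability $q_u/q_v$. Let $Z_t$ be the position of the node occupied at time $t$. Let $\zeta>0$ be the time at which an abandoned leaf is reached, with $\zeta=\infty$ if the walk ends at a terminal leaf. Given the tree, $Z$ is a martingale in the filtration of the walk, it is constant from time $\zeta$ on, and
\begin{equation}\label{eq:flux}
\E\big[(Z_{t,i}-K)^+-(Z_{s,i}-K)^+\mid\sT\big]=\sum_{v\text{ branching}}\one_{(s,t]}(e_v)\,\ell_{v,i}(K).
\end{equation}
The variable $Z_0$ is integrable by \eqref{eq:cap1}. By \eqref{eq:cap2} and \eqref{eq:flux}, so is every $Z_t$.

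Write $\Law(U;D)$ for the law of a variable $U$ restricted to an event $D$. By \eqref{eq:cap1},
\[
\nu_{t,i}:=\mu_{t,i}-\Law(Z_{t,i};\zeta>t)\ge0.
\]
We obtain a probability space by adding an event of mass $1-R(\cT)$. On this event we let $\zeta=0$ and let $Z$ be constant in time, with independent coordinates distributed as the normalized measures $\nu_{0,i}$.

For $s<t$ put $\kappa_{s,t,i}:=\Law(Z_{t,i};s<\zeta\le t)$. Then
\[
\nu_{t,i}-\nu_{s,i}-\kappa_{s,t,i}=(\mu_{t,i}-\mu_{s,i})-\big(\Law(Z_{t,i};\zeta>s)-\Law(Z_{s,i};\zeta>s)\big).
\]
The right side has zero mass and zero mean. Its integral against $(x-K)^+$ is nonnegative for $K\in I_i$ by \eqref{eq:cap2} and \eqref{eq:flux}, and it is zero for $K\notin I_i$. Strassen's theorem gives a mean-preserving kernel $k_{s,t,i}$ that maps $\nu_{s,i}+\kappa_{s,t,i}$ to $\nu_{t,i}$.

Fix a grid $S$ and put $X_0:=Z_0$. For consecutive dates $s<t$ of $S$ let $U:=X_s+Z_t-Z_s$. On $\{\zeta>t\}$ set $X_t:=U$, which equals $Z_t$. On $\{\zeta\le t\}$ draw the coordinates $X_{t,i}$ from $k_{s,t,i}(U_i,\cdot)$, using new independent randomness. Note that $U=X_s$ on $\{\zeta\le s\}$ and $U=Z_t$ on $\{s<\zeta\le t\}$. By induction, $\Law(X_{t,i};\zeta\le t)=\nu_{t,i}$, and so $X_{t,i}\sim\mu_{t,i}$. Both steps $X_s\mapsto U\mapsto X_t$ preserve conditional means. Thus $(X_t)_{t\in S}$ is a martingale with the prescribed marginals, and its law dominates $\Law((Z_t)_{t\in S};\zeta=\infty)$.

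Now let $S$ run through the dyadic grids. The one-dimensional marginals are fixed, so the finite-dimensional laws are tight and uniformly integrable. A diagonal argument and Kolmogorov's extension theorem give a martingale indexed by the dyadic dates that has the same two properties. Its right limits for $t<1$, together with its value at $1$, define a c\`adl\`ag martingale. This martingale has marginals $\mu_{t,i}$ for all $t$, because $t\mapsto\mu_{t,i}$ is weakly continuous. The same regularization recovers $Z$ from its dyadic values. The resulting law $\pi\in\VMT(\mu)$ therefore dominates $\Law(Z;\zeta=\infty)$, and
\[
\E_\pi[c]\ge\E[c(Z);\zeta=\infty]=\int c(\sT)\,dR.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
Write $P:=P(c)$ and $c(R):=\int c(\sT)\,dR$.

\emph{Step 1: a common notation for the two capacities.} Let $B$ be the disjoint union of the $d$ price axes $I_i$ and of $d$ time axes $[0,1]$, one for each asset. Equip $B$ with Lebesgue measure $dz$, and let $\mathfrak m$ be a probability on $B$ with a positive bounded density. Let $F:=[-\infty,\infty]$. To each tree $\sT\in\cT$ we attach a finite list of pairs $(z_j,f_j)$, where $z_j\in B$ and $f_j:F\to[0,\infty)$.
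\begin{itemize}
\item For each active node $v$ and each $i$, take the point $x_{v,i}$ on the $i$th price axis and the function $t\mapsto q_v\one_{[b_v,e_v]}(t)/p_i(t,x_{v,i})$.
\item For each branching node $v$ and each $i$, take the point $e_v$ on the $i$th time axis and the function $K\mapsto\ell_{v,i}(K)/\theta_i(e_v,K)$.
\end{itemize}
The functions are extended by zero to $F$. By regularity, they are bounded and upper semicontinuous.

Let $\mathcal E\subset L^\infty(B;C(F))$ be the linear span of the functions $(r\otimes g)(z,\xi)=r(z)g(\xi)$, with $r\in L^\infty(B)$ and $g\in C(F)$. The functional $M(u):=\operatorname{ess\,sup}_z\max_\xi u(z,\xi)$ is sublinear on $\mathcal E$. We say that $u\in\mathcal E$ \emph{carries} a finite measure $R$ on $\cT$ if
\[
\int\sum_jf_j(\xi)\,\delta_{z_j}\,dR\le u(z,\xi)\,dz\qquad\text{as measures on $B$, for every }\xi\in F.
\]
The pairs $(u,R)$ with this property form a convex cone. Suppose that the constant $1$ carries $R$. Multiplying by $p_i(t,\cdot)$ on the $i$th price axis gives \eqref{eq:cap1}. Integrating $\one_{(s,t]}\theta_i(\cdot,K)$ over the $i$th time axis gives \eqref{eq:cap2}. By Lemma~\ref{lem:completion} and scaling,
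\begin{equation}\label{eq:pack}
c(R)\le P\,M(u)\qquad\text{whenever $u$ carries $R$}.
\end{equation}

\emph{Step 2: a linear functional.} For $u\in\mathcal E$ define
\[
\widetilde M(u):=\inf\{P\,M(u+u')-c(R):\ u'\text{ carries }R\}.
\]
Taking $(u',R)=(0,0)$ gives $\widetilde M(u)\le P\,M(u)$. Since $M(u+u')\ge M(u')-M(-u)$, inequality \eqref{eq:pack} gives $\widetilde M(u)\ge-P\,M(-u)$. Thus $\widetilde M$ is finite, and it is sublinear by the cone property. The Hahn--Banach theorem provides a linear functional $\Lambda\le\widetilde M$. From $\Lambda\le P\,M$ we see that $\Lambda$ is positive and that $\Lambda(1)=P$. If $u$ carries $R$, then $\widetilde M(-u)\le-c(R)$. Hence
\begin{equation}\label{eq:Lambda}
c(R)\le\Lambda(u)\qquad\text{whenever $u$ carries $R$}.
\end{equation}

\emph{Step 3: its countably additive part.} Apply the Yosida--Hewitt theorem to $r\mapsto\Lambda(r\otimes1)$. We obtain increasing Borel sets $B_k$ that exhaust $B$ up to a null set, and a function $\lambda_1\ge0$ with $\int\lambda_1\,dz\le P$. They satisfy $\Lambda(r\otimes1)=\int r\lambda_1\,dz$ whenever $r$ vanishes outside some $B_k$. For such $r$ and for $g\in C(F)$, positivity gives
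\[
|\Lambda(r\otimes g)|\le\|g\|_\infty\int|r|\lambda_1\,dz.
\]
Consequently $\Lambda(r\otimes g)=\int r\lambda_g\,dz$ for an a.e.\ unique function $\lambda_g$ with $|\lambda_g|\le\|g\|_\infty\lambda_1$.

Choose Borel versions of $\lambda_g$ for $g$ in a countable dense $\mathbb Q$-linear subspace of $C(F)$ that contains $1$. For $z$ outside a Borel null set, the map $g\mapsto\lambda_g(z)$ is $\mathbb Q$-linear and positive, so it is represented by a finite measure $\lambda(z,\cdot)$ on $F$. Put $\lambda(z,\cdot):=0$ on the null set, and write $\lambda(z,g)$ for the integral of $g$. Then $\lambda$ is a Borel kernel with $\int\lambda(z,F)\,dz\le P$. By density,
\begin{equation}\label{eq:kernel}
\Lambda(r\otimes g)=\int r(z)\lambda(z,g)\,dz\qquad\text{if $g\in C(F)$ and $r$ vanishes outside some $B_k$}.
\end{equation}
For $x$ on the $i$th price axis, put $\alpha_i(x,dt):=\lambda(x,dt)/p_i(t,x)$ on $[0,1]$. For $t$ on the $i$th time axis, put $\gamma_i(t,dK):=\lambda(t,dK)/\theta_i(t,K)$ on $I_i$. This defines a static portfolio with
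\[
\mu(\alpha,\gamma)\le P,\qquad\langle\alpha,\gamma;\sT\rangle=\sum_j\lambda(z_j,f_j).
\]

\emph{Step 4: from measures on trees to individual trees.} Let $\cG$ be a countable uniformly dense subset of the nonnegative functions in $C(F)$. Fix a shape, and let $n$ be the length of its list of pairs. Fix also $g_1,\dots,g_n\in\cG$ and an index $k$. Let $\cT'$ consist of the trees of this shape that satisfy
\[
z_j\in B_k\ \text{ and }\ f_j\le g_j\quad(j\in[n]),\qquad c(\sT)>\sum_j\lambda(z_j,g_j).
\]
The conditions $f_j\le g_j$ can be checked at rational arguments, so $\cT'$ is Borel. Its image $D$ under $\sT\mapsto(z_1,\dots,z_n)$ is therefore analytic.

Suppose that some nonzero measure $\eta$ concentrated on $D$ has all its marginals at most $\mathfrak m$. These marginals have bounded Lebesgue densities $r_j$ that vanish outside $B_k$. By the Jankov--von Neumann theorem, $\eta$ is the image of a measure $R$ on $\cT'$. The function $u:=\sum_jr_j\otimes g_j$ carries $R$, and \eqref{eq:kernel} gives
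\[
c(R)>\int\sum_j\lambda(z_j,g_j)\,d\eta=\Lambda(u).
\]
This contradicts \eqref{eq:Lambda}. By Kellerer's theorem, some null set contains a coordinate of every point of $D$.

Let $\cN\subset B$ be the union of these null sets over the countably many choices, together with $B\setminus\bigcup_kB_k$. Consider a tree with $z_j\notin\cN$ for all $j$. It belongs to none of the sets $\cT'$, and all its $z_j$ lie in a common $B_k$. Hence $c(\sT)\le\sum_j\lambda(z_j,g_j)$ for all $g_j\in\cG$ with $g_j\ge f_j$. Each $f_j$ is bounded and upper semicontinuous, so it is a decreasing limit of continuous functions. Taking the infimum over the $g_j$ therefore gives $c(\sT)\le\sum_j\lambda(z_j,f_j)$. It remains to let $\cN_i$ be the trace of $\cN$ on the $i$th price axis, and $\cN_0$ the union of its traces on the time axes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Define
\[
\varrho_i(dx):=\Big(\int_{[0,1]}p_i(t,x)\,\alpha_i(x,dt)\Big)dx+\sum_{k=1}^m(t_k-t_{k-1})\,\theta_i(s_k,x)\,\gamma_i(s_k,dx).
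\]
By \eqref{eq:tags}, $\sum_i\varrho_i(I_i)\le\mu(\alpha,\gamma)$.

Write $x_k:=X_{t_k}$, and let $w_k$ be the sampled history up to $x_k$. Almost surely all these histories are good. Put $A_k:=A(x_k;s_k,s_{k+1})$ and $W_k:=Y(w_k)+A_k$, so that $W_m=H^S$. For $k<m$ define
\[
f_{k,i}(y):=\int\ell(x_{k,i},y;K)\,\gamma_i(s_{k+1},dK)+h_i(w_k,s_{k+1})(y-x_{k,i}),\qquad y\in I_i.
\]
This function is finite and convex, and it vanishes at $x_{k,i}$. By \eqref{eq:account} and \eqref{eq:ptwise},
\begin{equation}\label{eq:nonneg}
W_k+\sum_if_{k,i}(y_i)=Y(w_k,s_{k+1},y)\ge0
\end{equation}
for good $y$. By continuity, the same holds for all $y\in I$. Varying one coordinate at a time gives $f_{k,i}\ge-W_k$.

Let $\tau$ be the first index $k$ with $x_k\notin J$ or $W_k\ge M$, and let $\tau:=m$ if there is none. Define $\tilde f_{k,i}$ like $f_{k,i}$, but with $\gamma_i(s_{k+1},\cdot)$ restricted to $J_i'$. On the event $\{k<\tau\}$ we have $\tilde f_{k,i}=f_{k,i}\ge-M$ on $J_i'$. Evaluating at $l_i'$ and $r_i'$ shows that $h(w_k,s_{k+1})$ is bounded by a deterministic constant on this event. For $y>r_i'$, convexity gives, on the same event,
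\[
\tilde f_{k,i}(y)\ge f_{k,i}(r_i')+\frac{f_{k,i}(r_i')}{r_i'-x_{k,i}}(y-r_i')\ge f_{k,i}(r_i')-M\psi_i(y).
\]
The symmetric bound holds for $y<l_i'$. Applying \eqref{eq:nonneg} at the projection of $y$ onto $\prod_iJ_i'$, we obtain
\begin{equation}\label{eq:trunc}
W_k+\sum_i(\tilde f_{k,i}+M\psi_i)(y_i)\ge0\qquad\text{for all }y\in I,\text{ on }\{k<\tau\}.
\end{equation}

Consider the stopped and truncated portfolio
\[
U:=\sum_{k\le\tau}A_k\one_{\{x_k\in J\}}+\sum_{k<\tau}\sum_i\tilde f_{k,i}(x_{k+1,i})+M\sum_i\psi_i(x_{\tau,i}).
\]
If $x_\tau\in J$, then $U=W_\tau$, and either $W_\tau\ge M$ or $\tau=m$. In this case $U\ge H^S\wedge M$. If $x_\tau\notin J$, then $U\ge0$. This is clear for $\tau=0$, and otherwise it follows from \eqref{eq:trunc} with $k=\tau-1$. Thus
\begin{equation}\label{eq:U}
H^S\wedge M\le U+M\one_{\{x_\tau\notin J\}}.
\end{equation}

We now estimate $\E[U]$. The trading terms have bounded predictable integrands, so their mean is zero. The option terms are nonnegative, so we may drop the stopping in them. The calendar spread terms are controlled by
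\[
\E[\ell(x_{k-1,i},x_{k,i};K)]=\int_{t_{k-1}}^{t_k}\theta_i(t,K)\,dt\le\vartheta_i^S(K)\,(t_k-t_{k-1})\,\theta_i(s_k,K).
\]
Every $t\in[s_k,s_{k+1}]$ shares a closed cell with $t_k$, and $p_i$ is continuous. Hence
\[
\E\big[\alpha_i(x_{k,i},[s_k,s_{k+1}])\one_{\{x_k\in J\}}\big]\le\int_{J_i'}\vartheta_i^S(x)\int_{[s_k,s_{k+1}]}p_i(t,x)\,\alpha_i(x,dt)\,dx.
\]
When we sum over $k$, the overlaps at the tags contribute nothing, by \eqref{eq:tags}. Finally, $\E[\psi_i(x_{\tau,i})]\le\mu_{1,i}(\psi_i)$ because $\psi_i$ is convex. Together with \eqref{eq:U}, these bounds prove \eqref{eq:local}.

For the last assertion, Doob's inequality gives, for $K<r_i$ and $K'>l_i$,
\begin{equation}\label{eq:doob}
\PP\big(\max_kx_{k,i}>r_i\big)\le\frac{\mu_{1,i}((\cdot-K)^+)}{r_i-K},\qquad
\PP\big(\min_kx_{k,i}<l_i\big)\le\frac{\mu_{1,i}((K'-\cdot)^+)}{K'-l_i}.
\end{equation}
As $r_i\uparrow\sup I_i$, the first bound has a limit that is at most $\mu_{1,i}((K,\infty))$. This is small when $K$ is close to $\sup I_i$. The second bound is treated in the same way, and this fixes $J$. Then $\mu_{1,i}(\psi_i)\to0$ as $J_i'\uparrow I_i$.
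\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $(\alpha,\gamma)$ and the null sets from Proposition~\ref{prop:mult}.

\emph{Step 1: the trading rule.} For a good history $w=(\dots,s_n,x_n)$ let
\[
V(w):=\sup_\sT\big(c(\sT)-\langle\alpha,\gamma;\sT\rangle\big),
\]
where $\sT$ ranges over the trees started at $w$ whose positions and branching times are good. The root may be an abandoned leaf or a terminal leaf, so
\begin{equation}\label{eq:V}
V(w)\ge0,\qquad V(w)\ge c(\omega_w)-A(x_n;s_n,1).
\end{equation}
By Proposition~\ref{prop:mult}, $V(x_0)=0$ for every good $x_0$.

Let $s\in(s_n,1)$ be good, and let $x_n=\sum_uq_uy_u$ be a finite convex combination of good points with positive weights. Attaching trees started at the histories $(w,s,y_u)$ to a branching root gives
\begin{equation}\label{eq:dpp}
\sum_uq_u\big(V(w,s,y_u)-G_s(x_n,y_u)\big)\le V(w)+A(x_n;s_n,s).
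\end{equation}
The good points are dense in the open box $I$. Their convex hull is therefore $I$, and every good $y$ occurs in some such combination. Since $V\ge0$, induction on $n$ in \eqref{eq:dpp} shows that $V$ is finite.

For $x\in I$, let $\hat V(w,s,x)$ be the supremum of the left side of \eqref{eq:dpp} over finite convex combinations of good points with barycenter $x$. As a function of $x$ it is concave and never $-\infty$, and it is finite at the interior point $x_n$. Hence it is finite on $I$. Let $h(w,s)$ be its supergradient of least norm at $x_n$. For good $y$, \eqref{eq:dpp} yields
\[
V(w,s,y)-G_s(x_n,y)\le\hat V(w,s,y)\le V(w)+A(x_n;s_n,s)+h(w,s)\cdot(y-x_n).
\]
Comparing with \eqref{eq:account}, we find by induction that $Y\ge V$ on good histories. Now \eqref{eq:V} gives \eqref{eq:ptwise}. We put $h:=0$ when $w$ or $s$ is not good.

It remains to check measurability. The function $V$ is a supremum of a Borel function over the sections of a Borel set, so it is upper semianalytic. The same then holds for $\hat V$, which is therefore universally measurable. The superdifferential at $x_n$ is the intersection of the countably many sets
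\[
\{a\in\R^d:\ \hat V(w,s,x)\le\hat V(w,s,x_n)+a\cdot(x-x_n)\},\qquad x\in I\cap\mathbb Q^d.
\]
The point of least norm in the intersection of the first $k$ of these sets is a Borel function of their coefficients, and it converges to $h(w,s)$ as $k\to\infty$. Thus $h$ is universally measurable. We have constructed a surface hedge of price at most $P(c)$. Property (ii) is \eqref{eq:ptwise} applied to $w^S$.

\emph{Step 2: no surface hedge is cheaper than $P(c)$.} Consider any surface hedge of $c$ with finite price $\Pi$. Let $\pi\in\VMT(\mu)$, and let $S_n\supset S_\mu\cup S_c$ be admissibly tagged grids with $|S_n|\to0$. Since $\vartheta_i^{S_n}\to1$ uniformly on each $J_i'$, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:limsup}
\limsup_n\E_\pi[H^{S_n}\wedge M]\le\Pi\qquad\text{for every }M>0.
\end{equation}
The marginals have densities, so $H^{S_n}\ge c(X^{S_n})\ge0$ almost surely. By observability and bounded convergence,
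\begin{equation}\label{eq:below}
\E_\pi\big[(c\wedge M-H^{S_n}\wedge M)^+\big]\to0.
\end{equation}
Hence $\E_\pi[c\wedge M]\le\Pi$. Letting $M\to\infty$ and taking the supremum over $\pi$ gives $P(c)\le\Pi$. With Step 1, this proves (i).

\emph{Step 3: replication.} Return to the hedge of Step 1, for which $\Pi=P(c)$. For $M>1$ we have
\[
|H^{S_n}-c|\wedge1\le|H^{S_n}\wedge M-c\wedge M|+\one_{\{c>M-1\}}.
\]
Using $|a-b|=a-b+2(b-a)^+$ together with \eqref{eq:limsup} and \eqref{eq:below}, we obtain
\[
\limsup_n\E_\pi\big[|H^{S_n}-c|\wedge1\big]\le P(c)-\E_\pi[c\wedge M]+\pi(c>M-1).
\]
Letting $M\to\infty$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\delta:=|S|$. Let $c$ be a Borel function of $(X_t)_{t\in S}$ with values in $[0,1]$. Take its optimal surface hedge and admissible tags for $S$. For every martingale calibrated on $S$ we have $c\le H^S\wedge1$ almost surely. Lemma~\ref{lem:local} with $M=1$ gives
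\begin{equation}\label{eq:PS}
P_S(c)\le\sum_i\int_{J_i'}\vartheta_i^S\,d\varrho_i+\beta,\qquad\sum_i\varrho_i(I_i)\le P(c)\le1,
\end{equation}
where $\beta$ is any bound for the bracket in \eqref{eq:local} that holds for all such martingales.

(a) Given $\epsilon>0$, choose $J$ and $J_i'$, independently of $S$ and $c$, so that we may take $\beta=\epsilon$. Then $\varepsilon(S)\le\max_i\sup_{J_i'}\vartheta_i^S-1+\epsilon$, and the right side tends to $\epsilon$.

(b) Here $\vartheta_i^S\le e^{L\delta}$, so $P_S(c)\le e^{L\delta}P(c)$. It follows that $P_S(c)-P(c)\le(1-e^{-L\delta})P_S(c)\le L\delta$.

For the lower bound let $t_k=k\delta$ and $I_1=I_2=(0,1)$. Put $\kappa(x):=x^2(1-x)^2/4$. For $u\in[0,1]$, let $\nu_u$ have density $1-(1-u)\kappa''(x)$. Since $-1/4\le\kappa''\le1/2$, this density is at least $1/2$. Each $\nu_u$ is a probability with mean $1/2$. The derivative in $u$ of its call function is $\kappa$, and the derivative of its second moment is $2\int\kappa=1/60$. Let $b$ be the $1$-periodic function that equals $y^2(1-y)^2$ on $[0,1]$, and set
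\[
u(t):=t+\delta^2b(t/\delta),\qquad\mu_{t,1}:=\nu_{u(t)},\qquad\mu_{t,2}:=\nu_t.
\]
We have $4/5\le u'\le6/5$ and $|u''|\le2$. These surfaces are therefore regular, and they satisfy the hypothesis with $L=3$.

Let $c$ be the indicator of the event that $X_{t,1}=X_{t,2}$ for all $t\in S$. The two surfaces agree on $S$, so $P_S(c)=1$. Fix $\pi\in\VMT(\mu)$. Let $\tau$ be the first $k$ with $X_{t_k,1}\ne X_{t_k,2}$, and put $\eta:=\pi(\tau\le m)=1-\E_\pi[c]$. If $\bar t_k$ is the midpoint of the $k$th cell, then
\[
\E_\pi\big[(X_{\bar t_k,1}^2-X_{t_{k-1},1}^2)-(X_{\bar t_k,2}^2-X_{t_{k-1},2}^2)\big]=\frac{\delta^2b(1/2)}{60}=\frac{\delta^2}{960}.
\]
Split this expectation according to the event $\{\tau\ge k\}$, which is known at time $t_{k-1}$. By Jensen's inequality, the part on $\{\tau\ge k\}$ is at most
\[
2\E_\pi\big[|X_{\bar t_k,1}-X_{\bar t_k,2}|;\tau\ge k\big]\le2\E_\pi\big[|X_{t_k,1}-X_{t_k,2}|;\tau\ge k\big]\le2\pi(\tau=k).
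\]
The squared prices are submartingales, so the part on $\{\tau<k\}$ is at most $\E_\pi[X_{t_k,1}^2-X_{t_{k-1},1}^2;\tau<k]$. These last terms telescope, and their sum over $k$ is at most $\eta$. Summing over $k\in[m]$ gives $\delta/960\le3\eta$. Hence $P(c)\le1-\delta/2880$.

(c) In this part all constants are positive and depend only on $L$. With $z=\log x$ we have
\[
\partial_t\log p_i=v_i'\Big(\frac{z^2}{2v_i^2}-\frac1{2v_i}-\frac18\Big),\qquad\theta_i=\tfrac12v_i'x^2p_i.
\]
Consequently $\vartheta_i^S(x)\le\exp(L_1\delta\max(1,z^2))$ for some constant $L_1$.

For $r>1$ take $J=[e^{1-r},e^{r-1}]^d$ and $J_i'=[e^{-r},e^r]$. Use \eqref{eq:doob} with $K=r_i/2$ and $K'=2l_i$. Gaussian tail bounds then show that the bracket in \eqref{eq:local} is at most $L_2d\,e^{-r^2/L_3}$. Enlarge $L_2$ so that $\beta(r):=\min(1,L_2d\,e^{-r^2/L_3})$ equals $1$ for $r\le1$. Since $P_S(c)\le1$, inequality \eqref{eq:PS} gives, for every $r>0$,
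\[
P_S(c)\le\sum_i\int\one_{\{\max(1,|\log x|)<r\}}\,\vartheta_i^S(x)\,\varrho_i(dx)+\beta(r).
\]
The measures $\varrho_i$ do not depend on $r$. Integrate against the probability density $2L_1\delta r\,e^{-L_1\delta r^2}$ on $(0,\infty)$. The indicator integrates to $\exp(-L_1\delta\max(1,z^2))$, which is at most $1/\vartheta_i^S(x)$. Therefore
\[
P_S(c)\le P(c)+2L_1\delta\int_0^\infty r\beta(r)\,dr=P(c)+L_1L_3\,\delta\,\big(1+\log(L_2d)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
We have $\theta_1=p_1/2$ and $\theta_2=\sigma^2p_2/2$, so $\mu$ is regular. Let $W$ be a Brownian motion, and let $Z\sim N(0,1)$ be independent of it. Let $\pi^*$ be the law of $(Z+W_t,\,Z+\int_0^t\sigma\,dW)$. Then $\pi^*\in\VMT(\mu)$ and $\E_{\pi^*}[c]=4+\int_0^1(1+\sigma)^2$. Consider
\[
\alpha_i(x,\cdot)=2x^2\delta_0,\quad\gamma_1(t,dK)=2(1+\sigma(t))\,dK,\quad\gamma_2(t,dK)=2(1+1/\sigma(t))\,dK,\quad h_i=2(x_{n,1}+x_{n,2}).
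\]
We have $\int\ell(x,y;K)\,dK=(y-x)^2/2$ and $(a+b)^2\le(1+\sigma)a^2+(1+1/\sigma)b^2$. By induction, $H(w)\ge(x_{n,1}+x_{n,2})^2$ for all histories, and $Y(w)=H(w)$ when $n\ge1$. So this triple is a surface hedge of $c$. Its price is $4+\int_0^1(1+\sigma)^2$. By Step 2 of the proof of Theorem~\ref{thm:main}, $\pi^*$ is optimal.

Suppose that $\Phi$ satisfies \eqref{eq:classical} and \eqref{eq:test} and costs at most $P(c)$. Since $\pi^*$ is a test law, $\E_{\pi^*}[\Phi-c]=0$. Fix $\eta\in C_c^\infty(0,1)$, and let $Z'\sim N(0,1/2)$ be independent of $W$. For small $|\epsilon|$, let $Q_\epsilon$ be the law of
\[
\Big(Z'+\int_0^t\sqrt{1+\epsilon\eta'}\,dW,\ \ Z'+\int_0^t\sigma\,dW\Big).
\]
This is a test law. Since $N(0,1/2)\le\sqrt2\,N(0,1)$, the law $\pi^*$ is a nontrivial convex combination of $Q_0$ and another test law. Hence $\E_{Q_0}[\Phi-c]=0$, and \eqref{eq:test} gives
\[
2\int_0^1\sigma\big(\sqrt{1+\epsilon\eta'}-1\big)\,dt=\E_{Q_\epsilon}[c]-\E_{Q_0}[c]\le\E_{Q_\epsilon}[\Phi]-\E_{Q_0}[\Phi].
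\]
Under $Q_\epsilon$ the first asset has variance $1/2+t+\epsilon\eta(t)$, and the law of the second does not depend on $\epsilon$. For variances in $[t+1/4,t+3/4]$, the derivative of the centered Gaussian density with respect to the variance is bounded in absolute value by a universal multiple of $p_1(t,\cdot)$. By \eqref{eq:classical}, the right side is therefore at most $C|\epsilon|\,\|\eta\|_\infty$ for small $|\epsilon|$, with $C$ independent of $\eta$. Letting $\epsilon\to0$ from both sides yields
\[
\Big|\int_0^1\sigma\eta'\,dt\Big|\le C\|\eta\|_\infty\qquad\text{for all }\eta\in C_c^\infty(0,1).
\]
The continuous function $\sigma$ then has bounded variation, which is a contradiction.
\end{proof}

\end{document}
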